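# Hierarchical Annealing of Two-Class Attractive Markov Random Fields: Monotone Circuits of Polynomial Size for the MAP Estimate, and a Lower Bound on Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models and multi-temperature annealing were proposed to escape local minima and to speed up parallel relaxation. This report studies how far they can go with two classes and attractive (submodular) interactions.

First, we consider any such field given by its potential tables, with finitely many grey levels. We prove that its MAP estimate is computed from the data by a monotone Boolean circuit whose size is polynomial in the number of table entries. The potentials are arbitrary real numbers, and the bound depends neither on their range nor on the energy gap. It follows that there is an attractive hierarchical field of polynomial size, built without seeing the image, whose multi-temperature energy has a single local minimum. This minimum carries the exact MAP estimate, and ICM or the Gibbs sampler reaches it in polynomially many sweeps.

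Second, we consider the three-level model of Kato, Berthod and Zerubia on $n\times n$ images with real grey levels. Every attractive scheme with polynomially many binary sites, cliques of bounded order and a data-independent schedule needs $\Omega(n/\log^6 n)$ parallel steps to minimize it exactly in the worst case. No complexity hypothesis is used.

**Key Words:** Markov Random Fields, hierarchical model, multi-temperature annealing, submodular energy, monotone circuits.

## 1 Introduction

Relaxation algorithms for Markov Random Fields (MRF) are local and parallel, but their guarantees are weak. The theorem of Geman and Geman [8] uses a logarithmic schedule whose constant grows with the range of the energy. Hajek [12] showed that the depth of the local minima is a real obstacle to faster cooling.

Kato, Berthod and Zerubia [14] proposed two remedies. They add levels of labels, joined by attractive cliques, and they give each clique its own temperature, the higher levels being hotter. Their convergence theorem is asymptotic. It leaves two questions open. Can levels and temperatures remove the local minima at a reasonable price? Can they make the parallel time much smaller than the side of the image?

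With two classes and attractive pair cliques, the Maximum A Posteriori (MAP) estimate is a minimum cut [11]. If auxiliary interactions of both signs were allowed, a flow algorithm could simply be encoded in them. Attractive interactions offer no such shortcut: we shall see that an attractive scheme is a *monotone* circuit, whatever its temperatures. Monotone circuits cannot run flow algorithms in general, since they need superpolynomial size [19], and in fact size $2^{n^{\Omega(1)}}$ [2], for bipartite matching.

There are a few positive results nearby. Beimel and Weinreb [1] gave monotone circuits of polynomial size for threshold functions with arbitrary positive weights. This is the case of a single free site tied to observed sites. Chambolle [3] obtains the MAP estimate by thresholding the solution of a convex problem, but the accuracy required depends on the energy gap. Gamarnik, Shah and Wei [7] showed that random costs make message passing converge for network flows, with real-valued messages.

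In this report, we prove that every two-class attractive field has a monotone circuit of size polynomial in its tables (Section 3). The cliques may have any order, so the result includes potentials which graph cuts cannot represent [22]. To our knowledge it is new even for pair cliques. Then we turn the circuit into a hierarchical field without spurious local minima, and we characterize what attractive annealing can compute in polynomial time (Section 4). Finally, we give a negative answer to the second question for the model of [14] with real grey levels (Section 5). The proof of the main theorem is in Appendix A.

## 2 Attractive Markov Random Fields

### 2.1 The Image Model

Let $\mathcal S$ be a set of $N$ sites with labels in $\{0,1\}$. We identify a labeling with the set $X$ of sites labeled 1. Each site has an observation $f_s\in\{0,\dots,Q-1\}$.

**Definition 2.1 (Attractive field)** An attractive field has an energy

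$$U(X,f)=\sum_{C\in\mathcal C}V_C(X\cap C)-\sum_{s\in X}h_s(f_s),\tag{1}$$

where each $h_s$ is nondecreasing, $V_C(\emptyset)=0$, and each $V_C$ is submodular:

$$V_C(X\cup Y)+V_C(X\cap Y)\le V_C(X)+V_C(Y).$$

Its *size* is the number $\ell=NQ+\sum_C2^{|C|}$ of table entries. We call $h_s(f_s)$ the *bias* of $s$.

The condition on $h_s$ can always be met by reordering the grey levels at $s$. The minimizers of (1) are closed under intersection. The smallest one, $\hat X(f)$, is taken as the MAP estimate.

### 2.2 Relaxation Algorithms

**Definition 2.2 (Attractive scheme)** An attractive scheme of order $k$ consists of:

1. $W$ binary sites, with submodular potentials on arbitrary cliques of at most $k$ sites;
2. at each site, a bias which is a sum of nondecreasing functions of single observations;
3. an initial configuration and, for each step, an updating set and a temperature in $(0,\infty]$ for each clique and each bias.

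The items in 3 may be random, but they are independent of the data. In one step, all the sites of the updating set are updated from the previous configuration, by the Gibbs sampler or by Iterated Conditional Modes (ICM, with ties resolved to 0). The scheme *computes* a Boolean function if, for all data, a designated site ends with the right label with probability at least $2/3$.

For two Gaussian classes of equal variance, this covers the monogrid, coarse-to-fine and hierarchical algorithms of [14], run for prescribed numbers of steps. A projection from one level to the next is an ICM step in which only the cliques between these levels have finite temperature.

### 2.3 Monotone Circuits

A monotone circuit has AND and OR gates with two inputs, and the constants 0 and 1. Its inputs here are the indicators $[f_s\ge a]$.

**Theorem 2.1 (Beimel and Weinreb [1])** A threshold function of $r$ Boolean variables with nonnegative real weights has a monotone circuit of size $r^{O(1)}$ and depth $O(\log^2r)$.

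## 3 The Hierarchical Model

### 3.1 The Main Theorem

**Theorem 3.1 (Monotone MAP estimation)** For every attractive field of size $\ell$, there is a monotone circuit of size $\ell^{O(1)}$ which outputs $\hat X(f)$ for all $f$. The exponent is an absolute constant. If the tables are rational, a randomized algorithm builds such a circuit in polynomial time, with failure probability at most $2^{-\ell}$.

The idea of the proof is the following. We replace the labels by heights, and we shift the heights by random offsets inside each clique. At the optimum, the ties between heights then form a forest. Given two images with different labels at some site, a local search along this forest finds an observation responsible for the difference. The search compares very large numbers, but it stores only their residues at one scale, and it moves to a coarser scale when a residue overflows. It has polynomially many states, and these become the gates.

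### 3.2 General Description

By inserting copy gates, at polynomial cost, we arrange the circuit in levels $0,\dots,H$. The inputs and constants are at level 0, and the outputs are at level $H$. Each other gate reads the level just below it, and each gate is read at most twice.

We associate a site with each gate $g$. Let $x_g$ be its label, and let $x,x'$ be the labels of the gates it reads. Its potential is

$$V_g=\begin{cases}
x_g(1-2z)&\text{for an input or a constant of value }z,\\
x_g(1-2x)&\text{for a copy gate},\\
x_g(1-2x-2x')&\text{for an OR gate},\\
x_g(3-2x-2x')&\text{for an AND gate.}
\end{cases}\tag{2}$$

This field has only first order cliques and attractive pair cliques between neighbor levels. Each site has at most four neighbors, and the data enter at level 0 only. In each case, the label prescribed by the gate minimizes $V_g$ with a margin of at least 1.

## 4 Multi-Temperature Annealing

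### 4.1 Convergence Study

The cliques of a gate at level $i$ receive the temperature $T_i=8^{i-H}T$. Thus the higher levels are hotter, as in [14]. The *tempered energy* is $\sum_gV_g/T_{i(g)}$, where $i(g)$ is the level of $g$. A sweep updates the even levels in parallel, then the odd levels.

**Theorem 4.1 (Annealing without local minima)** For every attractive field of size $\ell$, the hierarchical field above has $W=\ell^{O(1)}$ sites. For all data $f$:

1. The tempered energy has exactly one local minimum for single-site changes, and its top level is $\hat X(f)$.
2. From any initial configuration, ICM reaches this minimum within $H+1\le W$ sweeps.
3. From any initial configuration, and after any given number of sweeps greater than $H$, the Gibbs sampler is at this minimum with probability at least $1-W^2e^{-1/(2T)}$.

**Proof:** Changing a site at level $i$ alters the terms of the gates which read it by at most $4/T_{i+1}=1/(2T_i)$. So, whatever the other labels, the label prescribed by its own gate is preferred by at least $1/(2T_i)\ge1/(2T)$. The only local minimum is therefore the evaluation of the circuit. Under ICM, level $i$ is correct from sweep $i+1$ onwards. A Gibbs update differs from the ICM update with probability at most $e^{-1/(2T)}$, and a union bound over the last $H+1$ sweeps gives 3. **Q.E.D.**

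These levels are not those of a quadtree, and the polynomial has a large degree. Also, the corrected theorem of [14] keeps the temperatures close, so that they preserve the minimizer of the hierarchical energy. Here they are far apart, and they are part of the model. What is preserved is the minimizer of the original energy (1).

### 4.2 Complexity

We now show that attractive schemes can do no more than monotone circuits.

**Lemma 4.1** Fix $k$. Suppose that an attractive scheme of order $k$, with $W\ge2$ sites and $t\ge1$ steps, computes a function $F$ of at most $W$ two-valued observations. Then $F$ has a monotone circuit of size $tW^{O(1)}$ and depth $O(t\log^2W)$.

**Proof:** An update gives a site the label 1 exactly when the resulting gain in tempered energy exceeds a threshold. This threshold is 0 for ICM, and an independent logistic variable for the Gibbs sampler. Fix all the random choices.

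By submodularity, each clique contributes to the gain a nondecreasing function of at most $k-1$ labels. Such a function is a constant plus a nonnegative combination of the indicators of its upper level sets. These indicators have monotone circuits of bounded size. The bias is a constant plus a nonnegative combination of the inputs. So each update is a threshold function, with nonnegative weights, of $W^{O(1)}$ such indicators and inputs, and Theorem 2.1 applies.

By Hoeffding's inequality, the majority of $O(W)$ independent runs is wrong on a given input with probability less than $2^{-W}$. Some fixed choice of these runs is therefore right on all inputs. The majority is one more threshold function. **Q.E.D.**

**Corollary 4.1** For a sequence of Boolean functions of binary data, the following are equivalent:

1. Each function is the MAP label of one site in an attractive field of polynomial size, where sites with constant bias are allowed.
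2. The functions are computed by attractive schemes of bounded order, with polynomially many sites and steps.
3. The functions have monotone circuits of polynomial size.

**Proof:** Theorem 3.1 gives $1\Rightarrow3$, and Lemma 4.1 gives $2\Rightarrow3$. Section 3.2 and the proof of Theorem 4.1 apply to any monotone circuit, and give $3\Rightarrow1$ and $3\Rightarrow2$. **Q.E.D.**

The size of the tables in Theorem 3.1 cannot be replaced by the time needed to evaluate the energy.

**Proposition 4.1** There are a constant $c>0$ and attractive energies on $N$ sites, with binary data and computable in polynomial time, such that any attractive scheme of bounded order computing one specified MAP label has $Wt\ge2^{N^c}$ for large $N$.

**Proof:** Take one site for each linear equation over $\mathbb F_2$ in three of $\nu$ unknowns, and a site $v$ for the equation $0=1$. Regard the equations as vectors in $\mathbb F_2^{\nu+1}$, and put

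$$U(X,f)=\operatorname{rank}(X)-2\sum_{s\in X\setminus\{v\}}f_s-\tfrac12[v\in X].$$

Every minimizer contains the set $Z$ of equations with $f_s=1$. It contains $v$ exactly when $v$ is in the span of $Z$, that is, when $Z$ has no solution. Göös, Kamath, Robere and Sokolov [10] proved that this function needs monotone circuits of size $2^{\nu^{\Omega(1)}}$. Apply Lemma 4.1, adding idle sites if $W<N$. **Q.E.D.**

## 5 Application to Supervised Image Classification

Consider the hierarchical model of [14] on an $n\times n$ image, with levels $0,1,2$ and blocks of size $2\times2$. Take two Gaussian classes with equal variances and means $\mu_1>\mu_0$. The bias of a pixel is then an increasing affine function of its real grey level. The bias of a higher site is the sum of the biases of its four children. Up to a constant, unequal first order neighbors at level $i$ cost $2^{i+1}\beta$, and an unequal parent and child cost $2\gamma$.

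**Theorem 5.1 (Parallel time)** Fix $\beta,\gamma>0$ and $k$. For every large $n$ divisible by 4, there are a pixel $v$ and a family of images with real grey levels with the following property. Any attractive scheme of order $k$, with $W\ge n$ sites, which computes on this family the label of $v$ in the minimizer of the hierarchical energy, needs

$$t=\Omega\!\left(\frac{n}{\log^4n\,\log^2W}\right)$$

steps.

We use the following result of de Rezende, Meir, Nordström, Pitassi, Robere and Vinyals [4]. It is their lifting theorem with the equality gadget, applied to the pebbling formulas of the graphs of [17].

**Theorem 5.2 ([4])** For every large $\nu$, there are an acyclic directed graph on at most $\nu$ vertices, with indegree at most 2 and one sink, and an integer $r=O(\log\nu)$, such that the following problem needs $\Omega(\nu/\log\nu)$ bits of deterministic communication. Two players hold maps $\xi$ and $\eta$ from the vertices to $\{1,\dots,r\}$. Call $u$ *marked* if $\xi_u=\eta_u$. The players must find an unmarked vertex whose predecessors are all marked, or report correctly that the sink is marked.

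**Proof of Theorem 5.1:** *A hard circuit.* We follow Raz and McKenzie [18]. Take an input $z_{u,a,b}$ for each vertex $u$, each value $a$, and each assignment $b$ of values to the predecessors of $u$. Take also inputs $z_a$, and put

$$g_{u,a}=\bigvee_b\Big(z_{u,a,b}\wedge\bigwedge_{u'\to u}g_{u',b_{u'}}\Big),\qquad F=\bigvee_a(z_a\wedge g_{\mathrm{sink},a}).$$

The first player sets to 1 only the inputs which agree with $\xi$, and obtains $F=1$. The second sets to 0 only $z_{\eta_{\mathrm{sink}}}$ and the $z_{u,a,b}$ for which $b$ agrees with $\eta$ and $a\ne\eta_u$. By induction $g_{u,a}=0$ for $a\neq\eta_u$, so this player obtains $F=0$.

An input which is 1 for the first player and 0 for the second solves the problem of Theorem 5.2. A monotone circuit of depth $d$ lets them find such an input with $d$ bits [13]. Choose $\nu=\Theta(n/\log^3n)$. Then $F$ has a circuit with at most $n/20$ gates, inputs included, but needs monotone depth $\Omega(n/\log^4n)$.

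*An energy for the circuit.* We use geometric weights, as in [9]. Number the gates $1,2,\dots$ in topological order, and consider $\sum_i8^{-i}V_i$ with the potentials (2). Since $2\sum_{i'>i}8^{-i'}<8^{-i}$, its unique minimizer is the evaluation of the circuit.

Each wire $j\ge1$, between gates $i$ and $i'$, contributes a product $x_ix_{i'}$ with a negative coefficient. Replace this product by a binary variable $y_j$ subject to $y_j\le x_i$ and $y_j\le x_{i'}$. We obtain a linear objective $\mathcal E$ whose constrained minimizer is still the evaluation.

*Embedding in the pyramid.* Give the sites of each level coordinates starting from 0. The *active* sites are the following.

- For gate $i$, the row of pixels with ordinate $4i$.
- For wire $j$, the column of level 2 with abscissa $2j$.
- For each end $i$ of wire $j$, a *link*: the site $(4j,2i)$ of level 1.

Two active sites are neighbors only if they are consecutive in a row or column, or if one is a link and the other is its parent or one of its two children in row $i$.

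Suppose for the moment that the biases can be chosen freely. Freeze each inactive site by a bias of absolute value at least a large constant $\Lambda$. Cancel its effect on its active neighbors through their biases. For a link with label $y$ and an active child with label $x$, add the linear term $2\gamma(y-x)$, so that their cost becomes $4\gamma y(1-x)$. The resulting energy vanishes when each row is constant, each column is constant together with its links, and the constraints on the $y_j$ hold. Otherwise it is at least $2\min(\beta,\gamma)$.

Now add a sufficiently small positive multiple of $\mathcal E$. Put the term of gate $i$ on the pixel $(0,4i)$, and the term of wire $j$ on any site of its column. The minimizer evaluates the circuit, and we take $v$ in the row of the output gate.

*Realizing the biases.* Call a site of level 0 or 1 *spare* if its ordinate is odd or its parent is spare. No active site is spare. Give the active sites their required biases, and the other non-spare sites the bias $-\Lambda$. For $\Lambda$ large, all these values are at most $\Lambda$ in absolute value.

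Each non-spare site above level 0 has two spare children. Give one of them the bias $8\Lambda$. Give the other the value which makes the sum of the four children correct, and which is at most $-5\Lambda$. Divide the bias of a spare site of level 1 equally among its children. All the inactive sites are now frozen, with signs known in advance.

Finally, raising an input of $F$ from 0 to 1 slightly raises the grey level of one pixel $(0,4i)$. Its two ancestors are inactive and remain frozen. On this family of images, the label of $v$ is $F$. Lemma 4.1 gives $t\log^2W=\Omega(n/\log^4n)$. **Q.E.D.**

## 6 Conclusion

For two-class attractive fields given by tables, levels and temperatures remove all spurious local minima at a polynomial price, whatever the values of the potentials. MAP estimation, attractive annealing and monotone circuits have the same power, up to polynomial factors. On the other hand, for the three-level model with real grey levels, no attractive scheme of bounded order and polynomial size brings the worst-case parallel time much below the side of the image.

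The images of Theorem 5.1 use grey levels with up to $O(n)$ binary digits, and the embedding uses the crossings available in the pyramid. We have not settled the parallel time for data of bounded precision, nor for the monogrid first order model.

## Appendix

## A Proof of the Monotone MAP Theorem

The relaxation below is a shifted form of the one in [3]. The random offsets adapt the isolation method [16, 7]. The passage from a two-player search to a circuit is due to Karchmer and Wigderson [13] and, for acyclic state graphs, to Razborov [20] (see also [21]).

### A.1 Notation

We first normalize the field in three steps, none of which changes the MAP estimate.

**Integer tables.** Given $w\in\mathbb Q^d$ and an integer $R$, the algorithm of Frank and Tardos [6] finds in polynomial time an integer vector $w'$ with entries of $(d\log R)^{O(1)}$ bits. It satisfies $\operatorname{sign}(w'\cdot b)=\operatorname{sign}(w\cdot b)$ for all integer vectors $b$ with $\|b\|_1<R$.

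Apply this to the table entries, with $R=2\ell+5$. It preserves the conditions of Definition 2.1 and every comparison between $U(X,f)$ and $U(Y,f)$. If the tables are real, first replace them by a rational solution of the same finite system of sign conditions.

**Bounded degree.** Replace each site by a path of copies, one for each of its cliques (and at least one). The first copy keeps the data. The others have bias 0 and an observation fixed to 0. Join consecutive copies by the potential $|x-x'|$, multiplied by an integer just above twice the sum of the absolute values of the table entries. The copies agree in every minimizer, and each site now lies in at most three cliques. For this new field, put

$$m=N+\sum_C2^{|C|},\quad E=m^2,\quad \rho=12m^3,\quad P=100m^5,\quad K=10m,\quad M=100m.$$

**Unique minimizer.** Replace $U$ by $(NP+1)\big((N+1)U+|X|\big)$. Then

$$U(X,f)-U(\hat X(f),f)>NP\quad\text{for all }X\ne\hat X(f).\tag{3}$$

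An *incidence* is a pair $(C,s)$ with $s\in C$. There are at most $m$ of them. Let $I_s$ be the set of incidences at $s$. A *bundle* is a set of incidences taken at one site or in one clique. We identify the bundles of $C$ with its subsets. For real numbers $\varphi_{C,s}$, we write $\varphi(J)$ for their sum over a bundle $J$.

The base polytope $\mathcal B_C$ is defined by $\varphi(J)\le V_C(J)$ for $J\subseteq C$, with equality for $J=C$. Call $J$ *tight* if equality holds. By Edmonds' greedy theorem [5], $\mathcal B_C$ is nonempty, and $\varphi\in\mathcal B_C$ maximizes $\langle\varphi,a\rangle$ exactly when all the upper level sets of $a$ are tight.

Since $V_C(C)-V_C(C\setminus J)\le\varphi(J)\le V_C(J)$, there is an integer $j^*=\ell^{O(1)}$ such that

$$|\varphi(J)|<2^{j^*}\quad\text{for every bundle }J.\tag{4}$$

For every clique $C$ and nonempty proper subset $X$ of $C$, draw $r_{C,X}$ independently and uniformly in $\{0,\dots,\rho-1\}$. The *offsets* are $o_{C,s}=\sum_{X\ni s}r_{C,X}$.

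Given integer heights $p_s$, put $C_{\ge a}=\{s\in C:p_s+o_{C,s}\ge a\}$. The nonempty sets $C_{\ge a}\setminus C_{\ge a+1}$ are the *blocks* of $C$.

**Definition A.1 (Certificate)** A certificate of $f$ consists of $f$, heights $p$, real numbers $\varphi$ and counters $\tau$, such that:

- **(C1)** The $p_s$ are integers, and $|p_s|\le P+E$.
- **(C2)** For each $C$, we have $\varphi_C\in\mathcal B_C$, and all the sets $C_{\ge a}$ are tight.
- **(C3)** If $p_s\ge-E$, then $\varphi(I_s)\le h_s(f_s)-p_s+E$. If $p_s\le E$, then $\varphi(I_s)\ge h_s(f_s)-p_s-E$.
- **(C4)** There is a counter $\tau_x(J)\in\{0,\dots,2m\}$ for each site or clique $x$ and each bundle $J$ of $x$. If $J$ is a bundle of a site, or lies in one block, and if it is split into nonempty parts $J_1,J_2$, then
$$\tau_x(J)\ge1+\tau_x(J_1)+\tau_x(J_2).$$
For each incidence $i=(C,s)$, and each subset $J$ of its block with $i\notin J$,
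$$\tau_C(\{i\})\ge1+\tau_s(I_s\setminus\{i\}),\qquad \tau_s(\{i\})\ge1+\tau_C(J).$$

### A.2 Proof of the Theorem

The theorem follows from two lemmas.

**Lemma A.1** For every $f$, with probability at least $2/3$ over the offsets, there is a certificate of $f$ with $p_s\ge P/2$ on $\hat X(f)$ and $p_s\le-P/2$ elsewhere.

**Proof of Lemma A.1:** Add to each $r_{C,X}$ an independent uniform variable in $[0,1)$. This gives variables $\tilde r_{C,X}$, uniform in $[0,\rho)$, and offsets $\tilde o$ with $0\le\tilde o<m\rho$ and $0\le\tilde o-o<m$. Let $y$ be the unique minimizer on $[-P,P]^{\mathcal S}$ of the strictly convex function

$$\sum_C\max_{\varphi_C\in\mathcal B_C}\sum_{s\in C}\varphi_{C,s}(y_s+\tilde o_{C,s})+\sum_s\Big(\tfrac12y_s^2-h_s(f_s)y_s\Big).$$

Write $\tilde a_{C,s}=y_s+\tilde o_{C,s}$. The subgradient condition, which is necessary and sufficient, says the following. There are $\varphi_C\in\mathcal B_C$ for which the upper level sets of $\tilde a_C$ are tight, and for which $e_s=h_s(f_s)-\varphi(I_s)$ satisfies

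$$y_s>-P\ \Rightarrow\ e_s\ge y_s,\qquad y_s<P\ \Rightarrow\ e_s\le y_s.\tag{5}$$

*The heights give the MAP estimate.* The interval $(P/2+E,P)$ contains an open subinterval of length more than $m\rho$ which is free of values of $y$. Let $X$ be the set of sites above it. Each $X\cap C$ is an upper level set of $\tilde a_C$, so it is tight. For any $Y$, (5) gives

$$U(Y,f)-U(X,f)\ge\sum_{s\in X\setminus Y}e_s-\sum_{s\in Y\setminus X}e_s\ge-NP.$$

By (3), $X=\hat X(f)$. The same argument applies in $(-P,-P/2-E)$. Hence $y_s\ge P/2+E$ on $\hat X(f)$, and $y_s\le-P/2-E$ elsewhere.

*Distinct values are far apart.* For a pair $(C,X)$, let

$$g=\min_{s\in X}\tilde a_{C,s}-\max_{s\in C\setminus X}\tilde a_{C,s}.$$

Fix all the variables except $\tilde r_{C,X}$. Suppose that $g>0$, and increase $\tilde r_{C,X}$ by $u$. With $y$ unchanged, the family of upper level sets is unchanged. So the same $y$ and $\varphi$ remain optimal, and $g$ increases by exactly $u$.

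The values of $\tilde r_{C,X}$ for which $0<g\le4m^2$ therefore lie in an interval of length $4m^2$. There are at most $m$ pairs $(C,X)$. With probability at least $1-4m^3/\rho=2/3$, any two distinct values in the same $\tilde a_C$ differ by more than $4m^2$.

*The ties form a forest.* Form a bipartite graph whose vertices are the sites and the classes of equal values of each $\tilde a_C$. Each incidence $(C,s)$ is an edge, from $s$ to its class in $C$. A cycle forces the alternating sum of the offsets $\tilde o$ of its edges to vanish. If $(C,s)$ is one of these edges, $\tilde r_{C,\{s\}}$ occurs in the sum with coefficient $\pm1$. There are finitely many such sums, so almost surely there is no cycle.

*Rounding.* In each tree, choose a site and put $p_s=\lfloor y_s\rfloor$ there. Extend $p$ along the tree so that $p_s+o_{C,s}$ is constant on each class. Each passage from a site to the next adds an error less than $m$. Hence $|p_s-y_s|\le E$ and $|p_s+o_{C,s}-\tilde a_{C,s}|\le2m^2$. The order and the ties within each clique are preserved. This gives (C1), (C2) and the stated bounds on $p$. Condition (C3) follows from (5).

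*Counters.* The blocks are now the classes. Let $J$ be a nonempty set of edges at a vertex of the forest. Let $\mu$ count these edges together with all the edges beyond them, and put $\tau(J)=2\mu-1$. Set the remaining counters to 0. The number $\mu$ is additive in $J$. For a single edge, it is one more than the number for the set of other edges at its far end. This gives (C4).

The existence of a certificate depends only on the integer offsets, so the bound $2/3$ holds for them. **Q.E.D.**

**Lemma A.2** Fix the offsets and a site $v$. In polynomial time, one can build a monotone circuit of size $\ell^{O(1)}$ which outputs 1 if $f$ has a certificate with $p_v\ge P/2$, and 0 if $f$ has a certificate with $p_v\le-P/2$.

**Proof of Lemma A.2:** We question two players. Player B claims to hold a certificate with $p^B_v\ge P/2$, and player A one with $p^A_v\le-P/2$. We seek a site with $f^B_s>f^A_s$.

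*Questions.* Each question is put to both players, and asks for one of the following:

- an observation $f_s$, a height $p_s$, a counter, or a set $C_{\ge a}$;
- the residue of $\lfloor\varphi(J)/2^j\rfloor$ modulo $M$, for a scale $0\le j\le j^*$;
- the number $\lfloor\varphi(J)/2^j\rfloor-\lfloor\kappa/2^j\rfloor$, clipped to $[-M,M]$, where $\kappa$ is one of the integers defined below.

There are polynomially many questions and answers. We shall store only a bounded number of them at a time.

We describe the search as if the answers came from two certificates. Each move uses a bounded number of relations. Each relation concerns one player only, and comes from (C1)–(C4), from (4), or from the additivity of $\varphi$. Before concluding a move, we test whether each player's stored answers are compatible with these relations. This is a mixed integer linear program in a bounded number of variables, solvable in polynomial time [15]. If the test fails, the player is *caught* and the search stops. If both players pass, the deductions below hold for the numbers which witness this. A player whose stored answers agree with a certificate is not caught.

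*Differences.* For a bundle $J$, put

$$D_j(J)=\lfloor\varphi^B(J)/2^j\rfloor-\lfloor\varphi^A(J)/2^j\rfloor.$$

Let $d_j(J)$ be its residue modulo $M$ in $[-M/2,M/2)$. One question determines $d_j(J)$. Since $|D_j-2D_{j+1}|\le1$, we have

$$|d_j(J)|\le2|d_{j+1}(J)|+1.\tag{6}$$

If $J$ is the disjoint union of $J_1$ and $J_2$, then $|D_j(J)-D_j(J_1)-D_j(J_2)|\le1$. Suppose that the three residues are at most $K$ in absolute value. Since $3K+1<M$, it follows that

$$|d_j(J)-d_j(J_1)-d_j(J_2)|\le1.\tag{7}$$

*Nodes.* Put $q(s)=p^B_s-p^A_s$, so that $q(v)\ge P$. The search is always at a *node*. A node has a value $q\ge P$, a bundle $I$, a sign $\sigma$ and an integer $\kappa$, with

$$\sigma\varphi^A(I)\le\sigma\kappa\le\sigma\varphi^B(I).\tag{8}$$

Thus $\sigma D_j(I)$ is a sum of two nonnegative integers, one known to each player. A question of the third kind determines $\min(\sigma D_j(I),K+1)$. The answers which define the current node are kept in store. There are two kinds of nodes.

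**(a) A site $s$ with $q=q(s)\ge P$.** Ask for $f_s$. If $f^B_s>f^A_s$, the search stops with success. Otherwise put $I=I_s$, $\sigma=-1$ and $\kappa=h_s(f^A_s)-p^A_s-E$. By (C1), $p^B_s\ge-E$ and $p^A_s\le E$. Since $h_s$ is nondecreasing, (C3) gives

$$\varphi^A(I)\ge\kappa,\qquad\varphi^B(I)\le\kappa-(P-2E).$$

So (8) holds, and moreover $\sigma D_0(I)>K$.

**(b) A clique $C$, entered from a site $s$.** Let $a=p^A_s+o_{C,s}$ and $b=p^B_s+o_{C,s}$, so that $q=b-a$. Obtain B's set $X=C_{\ge b}$, and A's sets $Y=C_{\ge a+1}$ and $Y'=C_{\ge a}$. Put $I=X\setminus Y$, which contains $s$.

Every $s'\in I$ has $q(s')\ge q$, with strict inequality if $s'\notin Y'$. If $I$ contains a site outside $Y'$, ask for its heights and restart there, as described below. Otherwise $I$ lies in one block of A. Put $\sigma=+1$ and $\kappa=V_C(X)-V_C(X\cap Y)$. By (C2) and submodularity,

$$\varphi^B(I)=\varphi^B(X)-\varphi^B(X\cap Y)\ge\kappa,$$

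$$\varphi^A(I)=\varphi^A(X\cup Y)-\varphi^A(Y)\le V_C(X\cup Y)-V_C(Y)\le\kappa.$$

So (8) holds again.

*States.* Write $\tau$ for A's counters at the current node. The search is in one of three states, where $J\subseteq I$. The answers which establish the condition and the rank are kept in store.

| State | Condition | Rank |
|---|---|---|
| Climb$(j)$ | $\sigma D_j(I)>K$ | $-1$ |
| Plus$(J,j)$ | $\sigma d_j(J)>\tau(J)$ | $2\tau(J)$ |
| Minus$(J,j)$ | $-\sigma d_j(J)>\tau(I\setminus J)+1$ | $2\tau(I\setminus J)+1$ |

To *restart* at a site is to open it as in (a) and enter Climb$(0)$. The search begins in this way at $v$.

*Overflow.* In moves 2 and 4 below, a residue $d_j(J')$ may exceed $K$ in absolute value. In that case, ask for $d_{j+1}(J')$. By (6), its absolute value is at least $5m>2m+1$. Enter Plus$(J',j+1)$ or Minus$(J',j+1)$, according to its sign.

*Moves.* Apart from overflow, the moves are the following.

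1. **From Climb$(j)$.** We have $\sigma D_{j+1}(I)\ge K/2$. If it exceeds $K$, enter Climb$(j+1)$. Otherwise $\sigma d_{j+1}(I)=\sigma D_{j+1}(I)\ge5m$, and we enter Plus$(I,j+1)$.

2. **From Plus$(J,j)$ with $|J|\ge2$.** Split $J$ into nonempty parts $J_1,J_2$. By (7) and (C4),
$$\sigma d_j(J_1)+\sigma d_j(J_2)>\tau(J)-1\ge\tau(J_1)+\tau(J_2).$$
So we can enter Plus$(J_1,j)$ or Plus$(J_2,j)$.

3. **From Plus$(\{i\},j)$.** Cross the incidence $i$ and open the node at its other end, as in (a) or (b). If this is a site, first ask for its heights. Its value is at least $q$, and we restart there if it is larger. If there is no restart and no success, the new node has the same $q$ and the opposite sign. By (C4), the old counter of $\{i\}$ is at least one more than the new counter of $I\setminus\{i\}$. So we can enter Minus$(\{i\},j)$.

4. **From Minus$(J,j)$.** If $\sigma D_j(I)>K$, enter Climb$(j)$. Otherwise $\sigma d_j(I)=\sigma D_j(I)\ge0$, and (7) gives
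$$\sigma d_j(I\setminus J)\ge-\sigma d_j(J)-1>\tau(I\setminus J).$$
Enter Plus$(I\setminus J,j)$.

The state Plus$(\emptyset,j)$ cannot be reached unless a player is caught, because $\varphi(\emptyset)=0$. After each move, we forget every answer which does not define the new node and state.

*Termination.* By (4), $|D_{j^*}(J)|\le1$ for every bundle. So there is no overflow and no Climb state at scale $j^*$, and $j$ never exceeds $j^*$. Each move which does not stop the search does one of three things:

- it increases $q$;
- it keeps $q$ and increases $j$;
- it keeps $q$ and $j$ and decreases the rank.

These three numbers are determined by what is stored. A *position* consists of the stored answers, the node, the state and the stage reached in the current move. The positions therefore form an acyclic graph of size $\ell^{O(1)}$, which can be listed in polynomial time.

*The circuit.* Attach a gate to each position, as follows.

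- If B is caught, take the constant 0. If A is caught and B is not, take the constant 1.
- If the search has found $f^B_s>f^A_s$, take the input $[f_s\ge f^B_s]$.
- If the position asks nothing, copy the gate of the next position.
- If it asks a question, take $\bigvee_b\bigwedge_a G_{a,b}$, where $G_{a,b}$ is the gate reached when A answers $a$ and B answers $b$.

Fix $f$ and a certificate of $f$. We claim that, on the input $f$, a gate equals 1 if the certificate agrees with B's stored answers, and equals 0 if it agrees with A's.

This is immediate at the final positions, and forgetting answers preserves agreement. Consider a question. If the certificate agrees with B, choose $b$ to be its answer. Then every $G_{a,b}$ equals 1 by induction. If it agrees with A, choose $a$ to be its answer. Then $G_{a,b}=0$ for every $b$. This proves the claim.

The output is the OR over $p^B_v\ge P/2$ of the AND over $p^A_v\le-P/2$ of the gates of the initial positions. By the claim, it has the required values. Splitting the ORs and ANDs into gates with two inputs keeps the size polynomial. **Q.E.D.**

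**Proof of Theorem 3.1:** Draw the offsets, and build the circuit of Lemma A.2 for every site. By Lemma A.1, for each $f$, all the outputs are correct with probability at least $2/3$.

Repeat this independently $40\ell+1$ times, and take the majority at each site with a sorting network. By Hoeffding's inequality, the result is wrong on a given $f$ with probability at most $4^{-\ell}$. The original field has at most $2^\ell$ possible data. So the circuit is right on all of them with probability at least $1-2^{-\ell}$. Its size is $\ell^{O(1)}$, and for rational tables every step of the construction takes polynomial time. **Q.E.D.**
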